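\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{A Short Proof of the Dual Norm Formula for the Condition of the
Full Rank Weighted Least Squares Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the formula of Diao, Liang and
Qiao for the condition number of a linear function of the weighted
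least squares solution. As in their theorem, the coefficient matrix has
full column rank, the weight matrix is fixed, symmetric and positive
definite, the data are perturbed componentwise and may contain zeros,
and the norm on the solution space is arbitrary. The proof
differentiates the normal equations with respect to one matrix entry
and then exchanges two maxima. It uses no adjoint operator on a matrix
space, no dual of a product norm, and no property of the Kronecker
product beyond its definition. The same partial derivative gives the
known upper bounds and the first order error bounds for the solution
and the residual.
\end{abstract}

\section{Introduction} \label{secIntro}

This paper simplifies the derivation of the condition number of the
weighted linear least squares problem under componentwise
perturbations.

Throughout, $A = [a_{ij}] \in \R^{m \times n}$ has full column rank,
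$\vb \in \R^m$, and $W \in \R^{m \times m}$ is a fixed symmetric
positive definite matrix. The weighted least squares problem (WLS)
\[
\min_{\vx \in \R^n} \, (A\vx - \vb)^\T W (A\vx - \vb)
\]
then has exactly one solution $\vx$, determined by the normal equations
\begin{equation} \label{eqnNormal}
A^\T W (\vb - A\vx) = \mathbf{0} .
\end{equation}
We write
\[
C = (A^\T W A)^{-1}, \qquad X = C A^\T W, \qquad \vd = W(\vb - A\vx) .
\]
Thus $X$ is the weighted generalized inverse $A_{W,I_n}^{\dagger}$,
$\vx = X\vb$, and $\vd$ is the weighted residual. For a fixed
$L \in \R^{n \times k}$, we are interested in the sensitivity, in the
sense of Rice \cite{Rice66}, of the function
\begin{equation} \label{eqnMap}
g(A,\vb) = L^\T \vx .
\end{equation}
The main theorem of Diao, Liang and Qiao \cite[Theorem~5]{DLQ18}
expresses the condition number of $g$ as a maximum over the unit sphere
of a dual norm on $\R^k$.

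We briefly review the two known ways of deriving such expressions. The
first is the dual technique, which Baboulin and Gratton \cite{BG09}
developed for $W = I_m$. It is the method of \cite{DLQ18}, and Diao
\cite{Diao16} applied it to equality constrained problems. One finds
the derivative as an operator on a matrix space, computes its adjoint
by trace identities, obtains the dual of the componentwise norm from a
lemma on product norms, and collects the entries of the adjoint into a
matrix. In \cite{DLQ18}, four lemmas precede the theorem.

The second way is to vectorize the derivative and scale it by the data.
It rests on the general theory of Gohberg and Koltracht \cite{GK93},
and Cucker, Diao and Wei \cite{CDW07} used it for standard least
squares. For mixed and componentwise condition numbers of WLS, see Li
and Sun \cite{LS09}. Li and Wang \cite[Theorem~3.1]{LW16} treated
arbitrary norms for the indefinite problem, and Wang, Li and Yang
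\cite[Theorem~4.3]{WLY16} stated the analogue for WLS, with a different
convention for zero data. This is the shortest earlier route that we
know. It starts from the matrix formula for the derivative and uses the
rule for the vectorization of a triple product, the vec-permutation
matrix, the rule for moving that matrix across a Kronecker product, and
an entrywise division extended to zero denominators. To reach the
formula of \cite{DLQ18}, one must then apply the duality of operator
norms.

Our proof omits the matrix formula for the derivative, and with it all
the steps by which either approach converts that formula. The reason
this is possible is that each column of the matrix $V$ in the theorem
is a partial derivative of $\vx$, which can be read directly from
(\ref{eqnNormal}). The tools that remain are classical. Scaling the
Jacobian by the data is the idea of \cite{GK93}, and our exchange of
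maxima is the usual argument for the duality of operator norms, applied
to a cube. Implicit differentiation of the normal equations is also
standard. In particular, Grcar \cite{Grcar10} combined it with a
transposed Jacobian to study spectral norm condition numbers for
$W = I_m$. What we contribute is the shorter derivation, not a new
formula or a new tool.

Section~\ref{secDual} fixes the definitions. The theorem is proved in
Section~\ref{secWLS}. In Section~\ref{secBounds}, we deduce the bounds
in the other two theorems of \cite{DLQ18}. Results of \cite{DLQ18} are
numbered as in its arXiv version.

\section{Dual Norms and Componentwise Perturbations} \label{secDual}

Absolute values of vectors and matrices, and inequalities between them,
are taken entrywise. The vector $\mathrm{vec}(B)$ lists the columns of
$B$ in order, $D_B = \mathrm{diag}(\mathrm{vec}(B))$, and $\ve_i$ is
the $i$th coordinate vector of the appropriate length. The Kronecker
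product is $P \otimes Q = [p_{ij} Q]$. We regard $g$ as a function of
the data vector
\[
\vy = \left[ \begin{array}{c} \mathrm{vec}(A) \\ \vb \end{array} \right]
\in \R^{mn+m} .
\]
Let $\| \cdot \|_G$ be any norm on $\R^k$. The next two definitions are
those used in \cite{BG09,DLQ18}.

\begin{definition} \label{defDual}
For a vector $\vu \in \R^k$ and a matrix $B$ with $k$ columns,
\[
\| \vu \|_{G^*} = \max_{\| \vv \|_G \le 1} \vu^\T \vv , \qquad
\| B \|_{G^*,1} = \max_{\| \vu \|_{G^*} = 1} \| B \vu \|_1 .
\]
\end{definition}

\begin{definition} \label{defK}
Let $\| \vz \|_c$ be the least $\omega \ge 0$ such that
$|\vz| \le \omega |\vy|$, or $\infty$ if there is none. The condition
number of $g$ at $\vy$ is
\[
\mathcal{K} = \max_{\| \vz \|_c = 1} \| g'(\vy) \, \vz \|_G .
\]
\end{definition}

We need one textbook fact, namely that a norm is the dual of its dual
\cite[Section~5.5]{HJ13}. The earlier proofs also rely on it, through
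the duality of operator norms. We include the standard argument for
completeness.

\begin{lemma} \label{lemmaDual}
For every $\vv \in \R^k$, we have
$\| \vv \|_G = \max_{\| \vu \|_{G^*} = 1} \vu^\T \vv$.
\end{lemma}

\noindent
\textbf{Proof}.
The maximum $\mu$ satisfies $0 \le \mu \le \| \vv \|_G$ by
Definition~\ref{defDual}. Suppose that $\mu < \| \vv \|_G$. Let $\vz$
be the point of the ball $\| \cdot \|_G \le \mu$ nearest to $\vv$ in
the 2-norm, and put $\vu = \vv - \vz \ne \mathbf{0}$. By convexity,
$\vu^\T \vz' \le \vu^\T \vz$ for all $\vz'$ in the ball. Hence
$\mu \| \vu \|_{G^*} \le \vu^\T \vz < \vu^\T \vv$, contrary to the
definition of $\mu$. \hfill $\Box$

\section{Condition Numbers for the Weighted Least Squares Solution}
\label{secWLS}

We now state and prove the theorem of Diao, Liang and Qiao.

\begin{theorem} \label{thmK}
Let $A$ have full column rank and let $W$ be symmetric and positive
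definite. For every $\vb$, every $L$ and every norm $\| \cdot \|_G$,
\[
\mathcal{K}
= \max_{\| \vu \|_{G^*} = 1}
\left\| [ V D_A \ \ X D_{\vb} ]^\T L \vu \right\|_1
= \left\| [ V D_A \ \ X D_{\vb} ]^\T L \right\|_{G^*,1} ,
\]
where $V = C \otimes \vd^\T - \vx^\T \otimes X$.
\end{theorem}

\noindent
\textbf{Proof}.
Since $A^\T W A$ is nonsingular, $\vx$ is a smooth rational function of
the data near $\vy$. Differentiate (\ref{eqnNormal}) with respect to
$a_{ij}$. As $\partial A / \partial a_{ij} = \ve_i \ve_j^\T$, the
product rule gives
$d_i \ve_j - x_j A^\T W \ve_i - A^\T W A \, \partial \vx / \partial a_{ij}
= \mathbf{0}$. From this and from $\vx = X \vb$,
\begin{equation} \label{eqnPartial}
\frac{\partial \vx}{\partial a_{ij}} = d_i \, C \ve_j - x_j \, X \ve_i ,
\qquad
\frac{\partial \vx}{\partial b_i} = X \ve_i .
\end{equation}
By the definition of $\otimes$, the first vector is column
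$i + (j-1)m$ of $V$. So $g'(\vy) = L^\T [ V \ \ X ]$.

By homogeneity, the maximum defining $\mathcal{K}$ may be taken over
all $\vz$ with $|\vz| \le |\vy|$. Whether or not $\vy$ has zero
entries, these are exactly the vectors $D_{\vy} \vs$ with
$\| \vs \|_\infty \le 1$. Setting
$M = g'(\vy) D_{\vy} = L^\T [ V D_A \ \ X D_{\vb} ]$ and using
Lemma~\ref{lemmaDual}, we get
\begin{equation} \label{eqnSwap}
\mathcal{K}
= \max_{\| \vs \|_\infty \le 1} \| M \vs \|_G
= \max_{\| \vu \|_{G^*} = 1} \ \max_{\| \vs \|_\infty \le 1} \vu^\T M \vs
= \max_{\| \vu \|_{G^*} = 1} \| M^\T \vu \|_1 ,
\end{equation}
because the inner maximum is attained at
$\vs = \mathrm{sign}(M^\T \vu)$. \hfill $\Box$

\medskip

The proof also exhibits a worst perturbation. If $\vu$ attains the last
maximum in (\ref{eqnSwap}), then adding
$\epsilon D_{\vy} \, \mathrm{sign}(M^\T \vu)$ to $\vy$ changes $g$ by a
vector of norm $\epsilon \mathcal{K} + O(\epsilon^2)$ as
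$\epsilon \to 0^+$.

No proof for arbitrary norms can avoid the content of
Lemma~\ref{lemmaDual}, because the theorem already implies it when $A$
is the identity. Indeed, take $A = W = I_k$, $\vb = \ve_1$ and
$L = \ve_1 \vv^\T$. Then $M$ has the columns $-\vv$ and $\vv$ and is
otherwise zero, so the theorem reads
$2 \| \vv \|_G = 2 \max_{\| \vu \|_{G^*} = 1} | \vu^\T \vv |$.

Next, we specialize the norm to recover
\cite[Corollaries~6--9]{DLQ18}. Let $\vw \in \R^k$ be the vector of row
sums of $|M|$. By (\ref{eqnPartial}),
\begin{eqnarray}
\vw &=& | L^\T V | \, \mathrm{vec}(|A|) + | L^\T X | \, |\vb| \nonumber \\
&=& \sum_{j=1}^n | L^\T ( C \ve_j \vd^\T - x_j X ) | \, | A \ve_j |
+ | L^\T X | \, |\vb| . \label{eqnW}
\end{eqnarray}

\begin{corollary} \label{colNorms}
The condition numbers for the infinity norm and the 2-norm on $\R^k$
satisfy
\[
\mathcal{K}_\infty = \| \vw \|_\infty , \qquad
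\mathcal{K}_2 \le \| \vw \|_2 \le \sqrt{k} \, \mathcal{K}_\infty .
\]
If $L^\T \vx$ has no zero entry, the condition number for the
componentwise norm $\| \vv \|_G = \| D_{L^\T \vx}^{-1} \vv \|_\infty$ is
\[
\mathcal{K}_c = \| D_{L^\T \vx}^{-1} M \|_\infty
= \| D_{L^\T \vx}^{-1} \vw \|_\infty .
\]
\end{corollary}

\noindent
\textbf{Proof}.
If $\| \vs \|_\infty \le 1$, then $| M \vs | \le \vw$, with equality in
row $r$ when $\vs$ holds the signs of row $r$ of $M$. Now apply the
first equality in (\ref{eqnSwap}). \hfill $\Box$

\section{Upper Bounds and Error Analysis} \label{secBounds}

In this section, we separate the two terms of the partial derivative.
The triangle inequality in (\ref{eqnW}) gives
\begin{equation} \label{eqnTriangle}
\vw \le | L^\T C | \, |A|^\T |\vd| + | L^\T X | \, |A| \, |\vx|
+ | L^\T X | \, |\vb| .
\end{equation}
The first consequence is \cite[Theorem~10]{DLQ18}, on which the
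estimators of that paper are based.

\begin{corollary} \label{colUpper}
Under the assumptions of Theorem~\ref{thmK},
\[
\mathcal{K}_\infty \le
\| L^\T C D_{|A|^\T |\vd|} \|_\infty +
\| L^\T X D_{|A| \, |\vx|} \|_\infty +
\| L^\T X D_{|\vb|} \|_\infty .
\]
If $L^\T \vx$ has no zero entry, the same bound holds for
$\mathcal{K}_c$ with $D_{L^\T \vx}^{-1} L^\T$ in place of $L^\T$.
\end{corollary}

\noindent
\textbf{Proof}.
Take infinity norms in (\ref{eqnTriangle}), after multiplying by
$| D_{L^\T \vx}^{-1} |$ in the second case. For $\vv \ge \mathbf{0}$,
the entries of $|B| \vv$ are the row sums of $| B D_{\vv} |$, so
$\| \, |B| \vv \|_\infty = \| B D_{\vv} \|_\infty$. \hfill $\Box$

\medskip

The second consequence is the weighted form of the error bounds of
Arioli, Duff and de Rijk \cite{ADR89} and Bj\"{o}rck \cite{Bjorck91}.
We obtain it without inverting the augmented system.

\begin{corollary} \label{colError}
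Under the assumptions of Theorem~\ref{thmK}, let
$| \Delta A | \le \epsilon |A|$ and $| \Delta \vb | \le \epsilon |\vb|$.
As $\epsilon \to 0$ with $A$, $\vb$ and $W$ fixed, the resulting
changes in $\vx$ and $\vd$ satisfy
\begin{eqnarray*}
| \Delta \vx | &\le& \epsilon \left( |X| \, ( |\vb| + |A| \, |\vx| )
+ |C| \, |A|^\T |\vd| \right) + O(\epsilon^2) , \\
| \Delta \vd | &\le& \epsilon \left( | W - WAX | \, ( |\vb| + |A| \, |\vx| )
+ |X|^\T |A|^\T |\vd| \right) + O(\epsilon^2) .
\end{eqnarray*}
\end{corollary}

\noindent
\textbf{Proof}.
With $L = I_n$, Taylor's formula gives
$| \Delta \vx | \le \epsilon \vw + O(\epsilon^2)$, so the first bound
follows from (\ref{eqnTriangle}). Differentiating
$\vd = W (\vb - A \vx)$ and using (\ref{eqnPartial}) and $WAC = X^\T$,
we get
\[
\frac{\partial \vd}{\partial a_{ij}}
= - d_i \, X^\T \ve_j - x_j \, (W - WAX) \ve_i , \qquad
\frac{\partial \vd}{\partial b_i} = (W - WAX) \ve_i .
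\]
This is (\ref{eqnPartial}) with $-X^\T$ in place of $C$ and $W - WAX$
in place of $X$. The same estimate therefore gives the second bound.
\hfill $\Box$

\medskip

Taking infinity norms yields the first order bounds of
\cite[Theorem~12]{DLQ18}, since $WAX = X^\T A^\T W$. In the arXiv
version of that paper, $X$ and $X^\T$ are interchanged in the first
term of each bound. The dimensions require the form given here.

\section*{Conclusion}

For a matrix of full column rank and a fixed symmetric positive
definite weight, the dual norm formula of Diao, Liang and Qiao follows
from the partial derivatives (\ref{eqnPartial}) and the exchange of
maxima (\ref{eqnSwap}). The argument covers every norm on the solution
space and needs no separate treatment of zero data. The triangle
inequality, applied to the same derivatives, gives the upper bounds and
the first order error bounds.

\end{document}
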